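# Separating Popularity from Affinity in Growing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex in a growing network can attract a link because it is already popular or because it suits the newcomer. The PAGA model of Lee, Zaheer, Günnemann and Smola combines these two mechanisms. We ask how accurately one graph reveals the balance between them when the vertex attributes are hidden and the affinity is an arbitrary, unknown, time-varying function of those attributes.

We determine the minimax exponent. Suppose the attributes are i.i.d., let $\gamma$ be the share of links due to popularity, and let $\tau=1+1/\gamma$ be the nominal power-law exponent. On $n$ vertices, the optimal error for $\gamma$ is of exact order $n^{-1/\tau}$ when $2<\tau<3$. For $\tau\ge3$ it is $n^{-(\tau-1)/(4\tau-6)}$ up to logarithmic factors. A single estimator attains both rates in nearly linear time, without estimating the affinity or any attribute. The lower bound holds even if the affinity function is known, and also if the attributes are observed instead.

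## 1 INTRODUCTION

Citation graphs, the web and social networks all contain vertices with very many links. Preferential attachment explains this by feedback: links attract further links [2, 3]. Attribute models explain it by differences between vertices, some of which suit many others [4]. The distinction has practical consequences. Under the first explanation, a link placed by a recommender system causes later links. Under the second it does not.

Lee, Zaheer, Günnemann and Smola [1] put both mechanisms into one model, Preferential Attachment in Graphs with Affinities (PAGA). A newcomer $t$ chooses $v$ with probability proportional to the in-degree of $v$ plus an affinity term $f(v,t)$, where $f$ is a general nonnegative function. To fit the model, they set the weight of the affinity term by matching the exponent of the observed degree distribution. For general $f$ this does not identify the weight, because heavy-tailed affinities can set that exponent themselves [5]. Nor can one first estimate a general $f$. It has order $n^2$ entries, and the graph has order $n$ edges.

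This paper shows that the weight can nevertheless be recovered at a polynomial rate, uniformly over all affinities, and finds the best exponent. The source of information is the arrival order. Whatever the affinity, it treats an early vertex and a late vertex alike in distribution, whereas popularity favors the early one. The optimal way to use this asymmetry changes at $\tau=3$.

**Outline:** Sec. 2 reviews earlier work. Sec. 3 defines the model and presents the main theorem, two estimators and the lower bound. Sec. 4 treats particular affinities, Sec. 5 applies the result to learning $f$, and Sec. 6 concludes. Full proofs are in the appendices.

## 2 RELATED WORK

We use the following notation, with $[t]=\{1,\dots,t\}$.

| Symbol | Meaning |
|---|---|
| $G_m^n$ | Graph on $[n]$, labeled in arrival order, with $m$ edges per vertex |
| $t(s)=\lceil s/m\rceil$, $h_s$ | Tail and head of edge $s$ |
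| $D_s(v)$ | Number of edges $r\le s$ with $h_r=v$ |
| $d_t(v)=D_{mt}(v)$ | In-degree of $v$ in $G_m^t$ |
| $f(v,t)$, $\bar f(\cdot,t)$ | Affinity of $t$ for $v$, and its average over $v<t$ |
| $\gamma$, $\tau=1+1/\gamma$ | Popularity share and nominal exponent |

### 2.1 The Buckley-Osthus and PAGA models

Apart from rare self-loops, which we omit, PAGA attaches edge $s$ of vertex $t$ according to

$$\Pr\{h_s=v\}\ \propto\ D_{s-1}(v)+m f(v,t),\qquad v<t. \tag{1}$$

A constant $f=\bar f$ gives the Buckley-Osthus model [3], with degree exponent $2+\bar f$. Rule (1) is a mixture. With probability $1/(1+\bar f(\cdot,t))+O(1/t)$ it chooses by in-degree, and otherwise by affinity. The error term vanishes for $m=1$. Choosing by in-degree is the same as copying the head of a uniform earlier edge, an idea that goes back to Simon [6].

### 2.2 Confounding of popularity and attributes

Feller [7] observed that contagion and heterogeneity can produce the same distributions. Shalizi and Thomas [8] give a related obstruction for influence in social networks. Papadopoulos et al. [9] obtain apparent preferential attachment from a trade-off between birth time and similarity.

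For growing graphs the confounding can be exact. By the Pólya urn representation [10, 11], an affine preferential attachment tree has the same law as a tree whose vertices choose by fixed random weights and ignore degrees [11, Theorem 1]. Those weights depend on the arrival index and favor early vertices. Some restriction on how affinity depends on the target's age is therefore necessary. We assume that it sees the target only through i.i.d. attributes.

### 2.3 Estimation of attachment rules

For parametric attachment rules without hidden attributes, likelihood methods converge at rate $n^{-1/2}$ [12, 13, 14]. Hajek and Sankagiri [15] show that the degree growth rate of a fixed vertex can be estimated consistently in a model with finitely many communities. Pham, Sheridan and Shimodaira [16] fit an attachment function jointly with one fitness per vertex. Mixtures of specified mechanisms are fitted in [17, 18]. Dano, Graham and Sbai Sassi [19] separate transitivity from heterogeneity in dynamic networks, which is a different model and parameter. To our knowledge, neither a uniform rate nor a minimax lower bound was known for the strength of preferential attachment under an unrestricted pairwise affinity.

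### 2.4 Borrowed techniques

Our second estimator adjusts an outcome until it no longer depends on an instrument, as in permutation inference for instrumental variables [20]. Its analysis uses the backward filtration from online tests of exchangeability [21]. The lower bound integrates by parts against a prior, as in the van Trees inequality [22], along an adapted shift of Cameron-Martin-Girsanov type.

We also use Freedman's inequality [23]. If $\xi_i$ are martingale differences with $|\xi_i|\le2$, and $\mathsf V$ is the sum of their conditional variances, then

$$\Pr\Big\{\Big|\sum_i\xi_i\Big|\ge x,\ \mathsf V\le y\Big\}\le 2\exp\Big(-\frac{x^2}{2y+4x}\Big). \tag{2}$$

## 3 Separating Popularity from Affinity

### 3.1 Motivation and Contributions

Popularity multiplies a degree by about $2^\gamma$ each time the graph doubles in size. Affinity adds an unknown amount on top. Vertices selected for their high degree are a poor place to measure $\gamma$, since they may be exactly the ones that the affinity favors. Selecting the oldest vertices avoids this bias. It turns out to be optimal when $\tau<3$, while for $\tau>3$ one can do polynomially better.

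Our contributions are:

- An estimator with error $O(n^{-1/\tau})$ for every affinity, with no assumption on its size, smoothness or dimension.
- A second estimator with a strictly better exponent for every $\tau>3$.
- A lower bound that matches the better of the two exponents for every $\tau>2$ and every $m\ge1$.

### 3.2 Model

Fix $m\ge1$. The attributes $X_1,X_2,\dots$ are i.i.d. in an arbitrary space, and

$$f(v,t)=\varphi_t(X_v,X_t),\qquad A_t(v)=\frac{f(v,t)}{\sum_{u<t}f(u,t)},$$

where the $\varphi_t\ge0$ are arbitrary measurable functions. If the denominator vanishes, $A_t$ is uniform on $[t-1]$.

- Vertex 1 starts with $m$ loops.
- Given the attributes and the earlier edges, edge $s>m$ with tail $t=t(s)$ has head $v<t$ with probability

$$p_s(v)=\gamma\,\frac{D_{s-1}(v)}{s-1}+(1-\gamma)A_t(v). \tag{3}$$

This is the mixture form of (1) with the average affinity held at $\bar f=(1-\gamma)/\gamma$, so that $\tau=2+\bar f$. Let $\mathcal P(\gamma)$ be the class of all such models. The attribute law and the functions $\varphi_t$ may depend on $n$. We observe $G_m^n$ with its arrival order, and nothing else.

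The upper bounds hold in a larger class. Give each edge $s>m$ a *mark* $a_s\in\{0,1,\dots,t(s)-1\}$ and a uniform variable $U_s\in[s-1]$. If $a_s\ne0$, it is an *affinity edge* and $h_s=a_s$. If $a_s=0$, it is a *copy* and $h_s=h_{U_s}$. Write $\zeta_s=\mathbf 1\{a_s=0\}$. The class $\mathcal Q(\gamma,B)$ is defined by three conditions.

- **(A1)** The $U_s$ are independent of one another and of the marks.
- **(A2)** For each $t$, applying a permutation of $[t]$ to the marks leaves the law of $(a_s)_{s>mt}$ unchanged.
- **(A3)** $\mathbf E\big(\sum_{r=m+1}^s(\zeta_r-\gamma)\big)^2\le Bs$ for all $s$.

In model (3), the marks are independent given the attributes, and the $\zeta_s$ are i.i.d. with mean $\gamma$. Permuting $X_1,\dots,X_t$ gives (A2). Hence $\mathcal P(\gamma)\subset\mathcal Q(\gamma,1)$.

In the upper bounds, the constants $c,C>0$ and all $O_P$ statements are uniform over $\mathcal Q(\gamma,B)$ and over $\gamma$ in a compact subset of $(0,1)$. Throughout, $n$ is sufficiently large.

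### 3.3 The optimal rate

Define

$$\rho(\gamma)=\max\Big\{\frac{\gamma}{1+\gamma},\ \frac1{4-2\gamma}\Big\}=\begin{cases}1/\tau,&2<\tau\le3,\\ (\tau-1)/(4\tau-6),&\tau\ge3.\end{cases}$$

**Theorem 1** *Fix $m\ge1$.*

*(i) There is an estimator $\hat\gamma$, computable from $G_m^n$ in time $O(n\log^2n)$, such that uniformly over $\mathcal Q(\gamma,B)$,*

$$|\hat\gamma-\gamma|=O_P\big(n^{-\rho(\gamma)}\log^3n\big).$$

*For $\gamma$ in a compact subset of $(1/2,1)$, that is, for $\tau<3$, the logarithmic factor can be removed.*

*(ii) Fix $\gamma_0\in(0,1)$. Let $\delta_n=c_0n^{-\rho(\gamma_0)}$, divided by $\sqrt{\log n}$ if $\gamma_0=1/2$, where $c_0=c_0(m,\gamma_0)>0$ is small. Every estimator errs by at least $\delta_n/2$, with probability at least $0.4$, under some model in $\mathcal P(\gamma_0)\cup\mathcal P(\gamma_0+\delta_n)$. This remains true if the estimator is given the functions $\varphi_t$ and the attribute law. It also remains true if it is given the attributes instead.*

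**Proof:** We combine Theorems 2, 3 and 4 below.

1. Theorem 2 with $k=\lceil\sqrt n\rceil$ gives a pilot estimate $\tilde\gamma$, which we clip to $[0,1]$. Its error is $O_P(n^{-c})$.
2. If $\tilde\gamma\ge1/2$, use Theorem 2 with $k\asymp n^{\tilde\gamma/(1+\tilde\gamma)}$. Otherwise use Theorem 3, with its parameter $\mu$ computed from $\tilde\gamma$. Round $k$ or $\mu$ down to a power of two.
3. With probability tending to one, the rounded parameter is one of two deterministic values of the correct order, so a union bound applies. If $\tilde\gamma$ and $\gamma$ lie on different sides of $1/2$, then $|\gamma-1/2|\le|\tilde\gamma-\gamma|$, and the two exponents in $\rho$ give the same order. This proves (i).
4. An estimator with error below $\delta_n/2$ distinguishes $\gamma_0$ from $\gamma_0+\delta_n$. So (ii) follows from Theorem 4. □

### 3.4 Estimation from the oldest vertices

For $k\le t\le n/2$, let

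$$S_k(t)=\sum_{v\le k}d_t(v),\qquad \hat\gamma_{k,t}=\log_2\frac{S_k(2t)}{S_k(t)}.$$

**Theorem 2** *Let $t=\lfloor n/2\rfloor$, $k\to\infty$ and $H=k^{1-\gamma}t^\gamma$. Then*

$$|\hat\gamma_{k,t}-\gamma|=O_P\big(H^{-1/2}+k/H\big).$$

*For $k\asymp n^{\gamma/(1+\gamma)}$, the error is $O_P(n^{-\gamma/(1+\gamma)})$.*

The first $k$ vertices hold at least order $H$ edges at time $t$. By (A2), they expect only $O(k)$ affinity edges between times $t$ and $2t$. Appendix A gives the proof.

### 3.5 A faster estimator for $\tau>3$

The improvement comes from a dichotomy. If the links are concentrated on few vertices, the oldest vertices receive far fewer affinity edges than their expectation suggests, and a larger $k$ can be used. If the links are spread over many vertices, there are enough of those vertices to compare early arrivals with late ones directly.

Let $\ell=\lceil\log_2(mn)\rceil$ and $\nu=\lfloor n/4\rfloor$. Given a power of two $\mu<1$, put

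$$M=\frac{\ell^5}{\mu^2},\qquad L_j=\frac{2^j\ell}{\mu},\qquad Q_j(t)=\sum_v\min\Big\{\frac{d_t(v)}{L_j},1\Big\}.$$

Let $\lambda(t)$ be the largest $j\in\{0,\dots,\ell\}$ with $Q_j(t)\ge(\ell+1-j)M$, and let $\lambda(t)=-1$ if there is none. The function $\lambda$ is nondecreasing. It is at most $\ell-1$, because $Q_\ell\le1$.

**Case 1: $\lambda(2\nu)=-1$.** Output $\hat\gamma_{k,\nu}$ with $k=\lfloor\nu/(M\ell^2)\rfloor$.

**Case 2: $\lambda(2\nu)\ge0$.** Starting at time $2\nu$, take $\ell$ consecutive windows of length $2\lfloor\nu/\ell\rfloor$. Since $\lambda$ increases at most $\ell-1$ more times, it is constant on one of them. Let $[t_0,t_2]$ be the first such window, $t_1$ its midpoint, $j$ the value of $\lambda$ on it, and $L=L_j$. With $\psi=\tanh$ and $b\in[0,1]$, define

$$R_v=d_{t_2}(v)-(1+b)\,d_{t_1}(v),$$

$$Z(b)=\sum_{t=t_0+1}^{t_1}\Big[\frac1t\sum_{v\le t}\psi(R_v/L)-\psi(R_t/L)\Big]. \tag{4}$$

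Bisect $[0,1]$ until the interval has length $\mu$, keeping the right half exactly when $Z$ is positive at the midpoint. Let $\hat\beta$ be the final left endpoint, and output $\log(1+\hat\beta)/\log(t_2/t_1)$.

Finding the window takes time $O(n\ell^2)$. Each evaluation of $Z$ takes time $O(n)$ using prefix sums.

**Theorem 3** *If $\mu\asymp\ell^2n^{-1/(4-2\gamma)}$, this estimator has error $O_P(n^{-1/(4-2\gamma)}\log^3n)$.*

**Proof:** The full argument is in Appendix B. Its main steps for Case 2 are:

1. The choice of window gives enough vertices with degree on the scale $L$, and bounds the contribution of all the others.
2. In term $t$ of (4), split each $R_v$ into the part caused by the first $mt$ edges and the part caused by later affinity edges.
3. The later parts give a backward martingale, whatever the affinity.
4. The earlier parts give a larger drift. It is positive if $b$ is below the true relative growth due to popularity, and negative if $b$ is above it. □

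### 3.6 Lower bound

**Theorem 4** *Let $\gamma_0$ and $\delta_n$ be as in Theorem 1. There are an attribute law and functions $\varphi_t$ for which the laws of $(h_s)_{s\le mn}$ under $\gamma_0$ and $\gamma_0+\delta_n$ have total variation distance at most $1/10$.*

*There are also an attribute law and a prior on $(\varphi_t)$ for which the two joint laws of edges and attributes have distance at most $1/10+1/n$.*

**Proof:** The full argument is in Appendix C. Its steps are:

1. About $M$ randomly placed vertices carry all the affinity, and the appeal of each follows a bounded random path.
2. An increase in $\gamma$ is offset by lowering each path in proportion to the expected degree of its vertex.
3. The squared norm of the resulting score is at most of order
$$\sum_{j\le M}(M/j)^{2\gamma}+nM^{\gamma-1}. \tag{5}$$
The first term is the cost of moving the paths. The second comes mainly from the earliest edges, whose copies cannot be offset.
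4. We balance the two terms. The sum in (5) is dominated by its first terms when $\gamma>1/2$ and by its bulk when $\gamma<1/2$. This produces the transition at $\tau=3$. □

## 4 Examples

**Unnormalized PAGA.** Consider rule (1) with i.i.d. attributes and $f(v,t)=\varphi(X_v,X_t)$ for a fixed bounded $\varphi$. The block and sigmoid affinities of [1] have this form. Here the popularity probability varies between newcomers.

Put $\bar\varphi(x)=\mathbf E\varphi(X_1,x)$. Given the attributes, the $\zeta_s$ are independent. Their conditional means differ from $1/(1+\bar\varphi(X_{t(s)}))$ by $O(s^{-1/2})$ in $L^2$. By Minkowski's inequality, (A3) holds with $\gamma=\mathbf E[1/(1+\bar\varphi(X_1))]$. Conditions (A1) and (A2) hold as before, so Theorem 1(i) applies.

**Diffuse affinities.** Call a model of the form (3), or of the preceding form, *diffuse* if $\Pr\{a_s=v\mid X\}\le C/s$ for all $s$ and $v\ge1$. Rule (1) with a bounded $\varphi$ is diffuse. In this case a simple contrast attains the parametric rate.

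**Proposition 5** *Let $t=2\lfloor n/4\rfloor$ and $\Delta(r)=S_{t/2}(r)-\frac12S_t(r)$. In a diffuse model,*

$$\log_2\frac{\Delta(2t)}{\Delta(t)}=\gamma+O_P(n^{-1/2}).$$

The proof is in Appendix A. Thus the slower rates of Theorem 1 are caused by affinities that concentrate on rare vertices.

**Aging.** The proof of Theorem 2 uses (A2) only to bound $\Pr\{a_s\in[k]\}$ by $k/t$ for $s>mt$. This bound also holds in (3) when $f(v,t)$ is a nonincreasing function of the age $t-v$. Theorem 2 therefore covers the time-decay affinities of the distance dependent Chinese restaurant process [24], one of the starting points of [1].

## 5 Learning $f$

Observed links mix the two mechanisms, so their raw statistics give a biased picture of $f$. An estimate of $\gamma$ removes the bias. In model (3), let $w(v,t)\in[0,1]$ be an observed function of the attributes, such as the indicator that two documents share a topic. Its mean under the affinity alone is

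$$\Theta=\frac1{n-1}\sum_{t=2}^n\sum_{v<t}A_t(v)\,w(v,t).$$

Draw fresh uniform indices $U'_s\in[s-1]$. Let $w_{\rm obs}$ and $w_{\rm pop}$ be the averages over $m<s\le mn$ of $w(h_s,t(s))$ and $w(h_{U'_s},t(s))$.

**Corollary 6** *With $\hat\gamma$ from Theorem 1, uniformly over $\mathcal P(\gamma)$ and $w$,*

$$\frac{w_{\rm obs}-\hat\gamma\,w_{\rm pop}}{1-\hat\gamma}=\Theta+O_P\big(n^{-1/2}+|\hat\gamma-\gamma|\big).$$

**Proof:** By (3), given the attributes, $w_{\rm obs}-\gamma w_{\rm pop}-(1-\gamma)\Theta$ is an average of $m(n-1)$ bounded martingale differences. It is therefore $O_P(n^{-1/2})$. Replacing $\gamma$ by $\hat\gamma$ adds $O_P(|\hat\gamma-\gamma|)$. □

The correction takes one pass over the edges and does not enumerate non-adjacent pairs.

## 6 Conclusion and Future Work

With i.i.d. attributes, the share of links due to popularity can be estimated from one ordered graph under any affinity. The minimax exponent is $1/\tau$ for $\tau\le3$ and $(\tau-1)/(4\tau-6)$ for $\tau\ge3$. For $\tau<3$, which includes the empirical range emphasized in [1], the bounds match up to constants.

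Three questions remain open. For $\tau\ge3$ our bounds differ by a power of $\log n$. The lower bound uses affinities that vary with time, and the rate may be faster if $\varphi_t$ does not depend on $t$. Finally, both estimators need the arrival order, and we do not know the optimal rate without it.

## A Proofs of Theorem 2 and Proposition 5

Fix $s_0\ge m$. From an edge $s$, follow the chain $s,U_s,U_{U_s},\dots$ until it reaches either $[s_0]$ or an affinity edge. All edges in the chain have the same head. The *progeny* of $E\subset[s_0]$ is the set of edges whose chain stops in $E$. It includes $E$ itself.

Taking $s_0=mt$, call an edge *$t$-old* if it is in the progeny of $[mt]$, and *$t$-young* otherwise. The set of $t$-young edges and their heads are determined by $(a_s,U_s)_{s>mt}$. Applying a permutation of $[t]$ to these marks leaves the set unchanged and permutes the heads.

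Define

$$\Lambda(s_0,s)=\prod_{r=s_0+1}^{s}\Big(1+\frac{\zeta_r}{r-1}\Big)\in[1,\,s/s_0].$$

**Lemma 7** *(a) $\|\log\Lambda(s_0,s)-\gamma\log(s/s_0)\|_2\le Cs_0^{-1/2}$.*

*(b) Condition on all marks and on $(U_r)_{r\le s_0}$, and let $E\subset[s_0]$ be determined by them. Let $K_s$ be the number of edges of $[s]$ in the progeny of $E$. Then $K_s/\Lambda(s_0,s)$, $s\ge s_0$, is a martingale with mean $|E|$, variance at most $|E|$, and increments bounded by 1.*

**Proof:** The difference in (a) equals $\sum_{r=s_0+1}^s(\zeta_r-\gamma)\log\frac r{r-1}$. Summation by parts and (A3) bound its norm by $C(s_0^{-1/2}+\sum_{r>s_0}r^{-3/2})$.

For (b), write $\Lambda_s=\Lambda(s_0,s)$. Given the past, $K_s-K_{s-1}$ is Bernoulli with mean $\zeta_sK_{s-1}/(s-1)$. The increment of $K_s/\Lambda_s$ is this variable, centered and divided by $\Lambda_s$. Its variance is at most

$$|E|\,\frac{\Lambda_s-\Lambda_{s-1}}{\Lambda_s^2}\le|E|\Big(\frac1{\Lambda_{s-1}}-\frac1{\Lambda_s}\Big),$$

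and these bounds sum to at most $|E|$. □

For a given $t$, let $W_v$ count the $t$-young edges in $[2mt]$ with head $v$. By (A1) and (A2), the vector $(W_v)_{v\le t}$ is exchangeable.

**Lemma 8** *If $k\le t\le n/2$, $k\to\infty$ and $H=k^{1-\gamma}t^\gamma$, then*

$$|\hat\gamma_{k,t}-\gamma|=O_P\Big(H^{-1/2}+H^{-1}\sum_{v\le k}W_v\Big).$$

**Proof:** Every $k$-old edge has its head in $[k]$. Lemma 7 with $E=[mk]$ therefore gives $S_k(t)\ge cH$ with probability tending to one.

The edges counted by $S_k(2t)$ are the progeny of those counted by $S_k(t)$, together with $\sum_{v\le k}W_v$ young edges. Lemma 7(b) gives

$$S_k(2t)=\Lambda(mt,2mt)S_k(t)+O_P\big(S_k(t)^{1/2}\big)+\sum_{v\le k}W_v. \tag{6}$$

Also $\Lambda(mt,2mt)=2^\gamma+O_P(t^{-1/2})$ and $H\le t$. Divide by $S_k(t)$ and use that the logarithm is Lipschitz on $[1,\infty)$. □

**Proof of Theorem 2:** Given the marks, each affinity edge in $(mt,2mt]$ has expected progeny at most 2 within $[2mt]$. By (A2), $\Pr\{a_s\in[k]\}\le k/t$ for $s>mt$. Hence $\mathbf E\sum_{v\le k}W_v\le2mk$, and Lemma 8 gives the first claim. If $k\asymp n^{\gamma/(1+\gamma)}$, then $H\asymp k^2$, which gives the second. □

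**Proof of Proposition 5:** We have $S_t(t)=mt$, and Lemma 7 gives $S_{t/2}(t)\ge(2^\gamma-o_P(1))mt/2$. So $\Delta(t)\ge cn$ with probability tending to one. By (6),

$$\Delta(2t)=2^\gamma\Delta(t)+O_P(\sqrt n)+\Big(\sum_{v\le t/2}W_v-\frac12\sum_{v\le t}W_v\Big).$$

By exchangeability and the variance formula for sampling without replacement, the last term has second moment at most $\sum_{v\le t}\mathbf EW_v^2$.

Let $N_v$ count the marks equal to $v$ in $(mt,2mt]$. Given the marks, $W_v$ is a sum of $N_v$ progeny sizes, each with second moment at most 8. So $\mathbf EW_v^2\le8\,\mathbf EN_v^2$. Given the attributes, $N_v$ is a sum of independent indicators with bounded total mean. Thus $\mathbf EN_v^2=O(1)$, and the last term is $O_P(\sqrt n)$. □

## B Proof of Theorem 3

### Case 1

Define $W_v$ with $t=\nu$. If $\lambda(2\nu)=-1$, then $W_v\le d_{2\nu}(v)$ implies

$$\sum_{v\le\nu}\min\{W_v/L_0,1\}\le(\ell+1)M.$$

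This event is symmetric in $(W_v)_{v\le\nu}$. By exchangeability and Markov's inequality, the probability that it occurs together with $\sum_{v\le k}\min\{W_v/L_0,1\}\ge1$ is at most $(k/\nu)(\ell+1)M\le2/\ell$. Outside an event of this probability, Case 1 therefore implies $\sum_{v\le k}W_v<L_0=\ell/\mu$.

Moreover $k\asymp n\mu^2/\ell^7\to\infty$, and

$$H\mu^2\asymp n\mu^{4-2\gamma}\ell^{-7(1-\gamma)}\asymp\ell^{1+3\gamma}.$$

Lemma 8 bounds the error in Case 1 by $O_P(\mu+L_0\mu^2)=O_P(\ell\mu)$.

### Case 2

On the selected window, $Q_j(t_0)\ge(\ell+1-j)M$ and $Q_{j+1}(t_2)<(\ell-j)M$. We always have $Q_j\le2Q_{j+1}$. In the difference $Q_j(t_0)-Q_{j+1}(t_2)>M$, vertices with $d_{t_2}(v)\ge2L$ contribute nothing positive. Consequently

$$Q_j(t_2)\le2\ell M,\qquad\sum_{v:\ d_{t_2}(v)<2L}d_{t_0}(v)\ge ML. \tag{7}$$

**Lemma 9** *Fix one of the windows, a level $j$ and a number $b\in[0,1]$, all deterministic. Let $\beta=\Lambda(mt_1,mt_2)-1$. Then*

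$$\Pr\big\{(7)\text{ holds},\ |\beta-b|\ge\mu,\ (\beta-b)Z(b)\le0\big\}\le e^{-c\ell^2}.$$

We first finish the theorem. Take a union bound over all windows, levels and multiples $b$ of $\mu$ in $[0,1]$. With probability tending to one, on the selected window $Z(b)$ has the sign of $\beta-b$ at every such $b$ with $|\beta-b|\ge\mu$. Since $\beta\in[0,1]$, it then stays within distance $\mu$ of every interval in the bisection. Hence $|\hat\beta-\beta|\le2\mu$.

By Lemma 7(a), the maximum of $|\log(1+\beta)-\gamma\log(t_2/t_1)|$ over the $\ell$ windows is $O_P(\sqrt{\ell/n})=O_P(\mu)$. Since $\log(t_2/t_1)\ge c/\ell$, the error is $O_P(\ell\mu)$, as required.

**Proof of Lemma 9:** For $t_0<t\le t_1$, write $R_v=O_v^t+Y_v^t$, where the two terms are defined like $R_v$ but count only $t$-old and only $t$-young edges, respectively. Since $0\le b\le1$, we have $|Y_v^t|\le d_{t_2}(v)$. No $t$-old edge has head $t$, so $O_t^t=0$. Thus

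$$Z(b)=\sum_t\xi_t+\sum_t\frac{\Gamma_t}t, \tag{8}$$

where

$$\xi_t=\frac1t\sum_{v\le t}\psi\Big(\frac{Y_v^t}L\Big)-\psi\Big(\frac{Y_t^t}L\Big),\qquad\Gamma_t=\sum_{v\le t}\Big[\psi\Big(\frac{Y_v^t+O_v^t}L\Big)-\psi\Big(\frac{Y_v^t}L\Big)\Big].$$

*Step 1: the backward martingale.* Let $\mathcal E_t$ be generated by the functions of $(a_s,U_s)_{s>mt}$ that are invariant under permutations of $[t]$ acting on the marks. Then $\mathcal E_t\subset\mathcal E_{t-1}$, and $\xi_t$ is $\mathcal E_{t-1}$-measurable. By (A1) and (A2), conditioning a function of these variables on $\mathcal E_t$ averages it over the permutations. Therefore

$$\mathbf E[\xi_t\mid\mathcal E_t]=0,\qquad\mathbf E[\xi_t^2\mid\mathcal E_t]\le\frac1t\sum_{v\le t}\psi(Y_v^t/L)^2\le\frac{Q_j(t_2)}t.$$

On (7) these variances sum to at most $2\ell M$. Apply (2) in decreasing order of $t$, and recall that $\mu^2M=\ell^5$. For any fixed $c_1>0$,

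$$\Pr\Big\{(7)\text{ holds},\ \Big|\sum_t\xi_t\Big|\ge\frac{c_1\mu M}{\ell}\Big\}\le e^{-c\ell^2}. \tag{9}$$

*Step 2: the law of the old edges.* Fix $t$. Let $K$ and $K'$ count the $t$-old edges in $[mt_1]$ and in $(mt_1,mt_2]$. Let $o_v$ count those in $[mt_1]$ with head $v$. Then $K\ge2m\nu\ge K'$, so $b_t:=K'/K\le1$. By Lemma 7(b) and (2),

$$\Pr\{|b_t-\beta|>\mu/2\}\le2e^{-c\mu^2n}\le e^{-c\ell^4}. \tag{10}$$

Let $\mathcal H_t$ be generated by all marks, by $(U_s)_{s\le mt_1}$, by the set of $t$-old edges in $(mt_1,mt_2]$, and by $U_s$ for the other edges in that range. It determines $K$, $K'$ and all $o_v$ and $Y_v^t$.

Given $\mathcal H_t$, each of the $K'$ later old edges independently copies a uniform earlier old edge. This is a Pólya urn started with $K$ balls of distinct colors. The numbers $G_e$ of edges added to the $K$ colors are therefore uniform over the nonnegative integer vectors with sum $K'$, and

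$$O_v^t=\sum_{e:\ h_e=v}(G_e-b),$$

where the sum has $o_v$ terms.

Let $\Pr^*$ be the law under which the $G_e$ are independent geometric variables on $\{0,1,\dots\}$ with mean $b_t$. The true conditional law is $\Pr^*$ conditioned on $\sum_eG_e=K'$. This event has probability

$$\frac K{K+K'}\Pr\Big\{\mathrm{Bin}\Big(K+K',\frac{K'}{K+K'}\Big)=K'\Big\}\ge\frac1{2(mn+1)}, \tag{11}$$

because $K'$ is a mode of the binomial distribution.

*Step 3: the drift.* Let $\mathcal S=\{v\le t:|Y_v^t|\le2L,\ o_v\le2L\}$, and consider the $\mathcal H_t$-measurable event

$$|b_t-b|\ge\mu/2,\qquad\sum_v\min\{o_v/L,1\}\le2\ell M,\qquad\sum_{v\in\mathcal S}o_v\ge ML. \tag{12}$$

Since $d_{t_0}(v)\le o_v\le d_{t_2}(v)$, the last two conditions follow from (7). Work on (12), and let $\epsilon$ be the sign of $b_t-b$.

From $|\psi''|\le2\psi'$ we obtain

$$|\psi(y+x)-\psi(y)-x\psi'(y)|\le x^2e^{2|x|}\psi'(y).$$

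Also $\Pr^*\{G_e\ge i\}\le2^{-i}$ and $\mu L\ge\ell$. So for every real $y$,

$$\epsilon\,\mathbf E^*\Big[\psi\Big(y+\frac{G_e-b}L\Big)-\psi(y)\Big]\ge\psi'(y)\Big(\frac\mu{2L}-\frac C{L^2}\Big)\ge\frac{\mu\,\psi'(y)}{4L}. \tag{13}$$

For each $v$, start from $y=Y_v^t/L$ and add the $o_v$ terms $(G_e-b)/L$ one at a time. By (13), every step contributes a nonnegative amount to $\epsilon\,\mathbf E^*\Gamma_t$. If $v\in\mathcal S$, every intermediate value satisfies $\mathbf E^*|y|\le6$, and so $\mathbf E^*\psi'(y)\ge\psi'(12)/2$. Hence, for an absolute constant $c_2>0$,

$$\epsilon\,\mathbf E^*\Gamma_t\ge\frac{2c_2\mu}L\sum_{v\in\mathcal S}o_v\ge2c_2\mu M.$$

Under $\Pr^*$ the summands of $\Gamma_t$ are independent. Since $\psi$ is bounded and 1-Lipschitz, summand $v$ has variance at most $\min\{1,Co_v/L^2\}$. By (12) the total variance is at most $C\ell M$. Inequality (2) gives

$$\Pr{}^*\{\epsilon\Gamma_t<c_2\mu M\}\le e^{-c\ell^4}.$$

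By (11), the true conditional probability is at most $2(mn+1)$ times this.

*Step 4: conclusion.* Take a union bound over $t$ in (10) and in Step 3. Outside an event of probability $e^{-c\ell^4}$, if (7) holds and $|\beta-b|\ge\mu$, then every $\Gamma_t$ has the sign of $\beta-b$ and size at least $c_2\mu M$. Since $\sum_t1/t\ge c/\ell$, the second sum in (8) has that sign and size at least $c\mu M/\ell$. With $c_1$ small enough, (9) shows that the first sum cannot cancel it. □

## C Proof of Theorem 4

In this appendix, constants depend only on $m$ and $\gamma_0$. Set

$$M=n^{1/\max\{1+\gamma_0,\ 2-\gamma_0\}},\qquad k=n/M,\qquad V=M^{\max\{1,2\gamma_0\}},$$

and multiply $V$ by $\log n$ if $\gamma_0=1/2$. Then $kM^{\gamma_0}\le V$ and $\delta_n=c_0V^{-1/2}$. Take $c_0\le1$ and let $\gamma$ range over $[\gamma_0,\gamma_0+\delta_n]$. On this range $y^\gamma\asymp y^{\gamma_0}$ for $1/n\le y\le n$.

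### C.1 The affinity

For $z\in\mathbb R^n$, put

$$\sigma_r^2=\frac1{64\sqrt{rn}},\qquad\eta_t(z)=\sum_{r\le t}\sigma_rz_r,\qquad\chi(z)=\Big(\frac12-\max_{t\le n}|\eta_t(z)|\Big)_+.$$

Let $q(z)=\kappa^{-1}\chi(z)^2\mathcal N(z)$, where $\mathcal N$ is the standard Gaussian density and $\kappa$ normalizes. Since $\sum_r\sigma_r^2\le1/32$, Kolmogorov's inequality gives $\max_t|\eta_t|\le1/4$ with Gaussian probability at least $1/2$. So $\kappa\ge1/32$. The density $q$ is even, Lipschitz and compactly supported.

The attribute of $v$ is $X_v=(I_v,z_v)$. Its components are independent, $I_v$ is Bernoulli with mean $1/k$, and $z_v$ has density $q$. Define

$$f(v,t)=I_v\big(1+\eta_t(z_v)\big).$$

Call $v$ *notable* if $I_v=1$, and list the notable vertices of the infinite attribute sequence as $v_1<v_2<\cdots$. Let $\Omega$ be the event that $jk/40\le v_j\le40jk$ for all $j$.

The running averages of nonnegative i.i.d. variables form a backward martingale, so they ever exceed 40 times their mean with probability at most $1/40$. Applying this to the $I_v$ and to the gaps between notable vertices gives $\Pr(\Omega)\ge19/20$.

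Fix $I=(I_v)$ in $\Omega$. For a time $t$ write

$$x=t/k,\qquad J_t=\sum_{v<t}I_v,\qquad F_t=\sum_{v<t}f(v,t),\qquad V_t=\sum_{v<t}I_v\,(t/v)^{2\gamma}.$$

For $t>v_1$ we have $x\ge1/40$ and $J_t\asymp F_t\asymp x$. Also $A_t(v)\asymp1/x$ for notable $v<t$. Since $V_t\le C\sum_{j\le40x}(x/j)^{2\gamma_0}$,

$$V_t\le C\,\frac tn\,V\qquad\text{and}\qquad V_t\le Cx^{1+\gamma}. \tag{14}$$

### C.2 Degrees

For notable $v$, let $\bar D_s(v)=\mathbf E[D_s(v)\mid I,z]$. It vanishes for $s\le mv$. For $s>mv$ and $t=t(s)$,

$$\bar D_s(v)=\Big(1+\frac\gamma{s-1}\Big)\bar D_{s-1}(v)+(1-\gamma)A_t(v).$$

Let $\Pi_s=\prod_{r=2}^s(1+\gamma/(r-1))\asymp s^\gamma$. Solving the recursion with $A_t(v)\le Ck/t$ gives

$$\bar D_s(v)\le Ck\,(t/v)^\gamma,\qquad0\le\bar D_s(v)-\bar D_{s-1}(v)\le C\,\frac kt\,(t/v)^\gamma. \tag{15}$$

Given $(I,z)$, the process $(D_s(v)-\bar D_s(v))/\Pi_s$ is a martingale. Its increments are centered indicators divided by $\Pi_s$, so

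$$\mathrm{Var}(D_s(v)\mid I,z)\le\sum_{r=mv+1}^s\frac{\Pi_s^2}{\Pi_r^2}\big(\bar D_r(v)-\bar D_{r-1}(v)\big)\le Ck\,(t/v)^{2\gamma}. \tag{16}$$

Write $\pi_s(v)=D_{s-1}(v)/(s-1)$, and let $\pi_s^0$ be its sum over the vertices that are not notable. After time $v_1$ those vertices receive only copies. Hence, for $t>v_1$,

$$\mathbf E[\pi_s^0\mid I,z]=\frac{mv_1}{s-1}\cdot\frac{\Pi_{s-1}}{\Pi_{mv_1}}\le Cx^{\gamma-1}. \tag{17}$$

### C.3 The compensating shift

For notable $v\le n$, define

$$g_t(v)=-\frac{\bar D_{m(t-1)}(v)}{(1-\gamma)mk},\qquad u_{v,t}=\frac{g_t(v)-g_{t-1}(v)}{\sigma_t},$$

with $g_0(v)=0$. Set $g_t(v)=u_{v,t}=0$ for the other vertices. Let $\partial_u=\sum_{v,t}u_{v,t}\,\partial/\partial z_{v,t}$. Then $\partial_uf(v,t)=g_t(v)$. By (15),

$$|u_{v,t}|\le\frac{C(t/v)^\gamma}{t\sigma_t}\mathbf 1\{t>v\},\qquad|g_t(v)|\le C(n/v)^\gamma\,\mathbf 1\{v<n\}. \tag{18}$$

The coefficient $u_{v,t}$ depends only on the coordinates $z_{w,r}$ with $r<t$. In particular, the vector field $u$ has zero divergence.

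Let $P_\gamma(h\mid I,z)=\prod_{s>m}p_s(h_s)$ be the likelihood of an edge sequence $h$, and let $\mathbf q(z)=\prod_{v\le n}q(z_v)$. On the support of $\mathbf q$, both $P_\gamma$ and $u$ are smooth, and the set of possible $h$ does not depend on $(\gamma,z)$. Integration by parts gives $\int\partial_u(P_\gamma\,\mathbf q)\,dz=0$. So for any set $\mathcal A$ of edge sequences,

$$\frac d{d\gamma}\Pr{}_\gamma(\mathcal A\mid I)=\mathbf E_\gamma\big[\mathbf 1_{\mathcal A}\,(T_1+T_2)\mid I\big], \tag{19}$$

where

$$T_1=\partial_u\log\mathbf q(z),\qquad T_2=(\partial_\gamma+\partial_u)\log P_\gamma(h\mid I,z).$$

### C.4 The score of the prior

Write $T_1=\sum_vT_{1,v}$, where $T_{1,v}=\sum_tu_{v,t}\,\partial_tq(z_v)/q(z_v)$ and $\partial_t$ is the derivative in coordinate $t$.

These terms are orthogonal. To see this, take $v\ne w$ and, by symmetry, $r\le t$. The corresponding cross term is

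$$\int u_{v,t}\,u_{w,r}\,\partial_tq(z_v)\,\partial_rq(z_w)\prod_{v'\ne v,w}q(z_{v'})\,dz.$$

Only the factor $\partial_tq(z_v)$ depends on $z_{v,t}$, and its integral in that coordinate is zero.

For the diagonal terms,

$$T_{1,v}=-\sum_tu_{v,t}z_{v,t}+\frac{2\,\partial_u\chi(z_v)}{\chi(z_v)},$$

and $|\partial_u\chi(z_v)|\le\max_t|g_t(v)|$ almost everywhere. Fix all $z_w$ with $w\ne v$, and integrate $T_{1,v}^2$ against $q=\kappa^{-1}\chi^2\mathcal N$.

The factor $\chi^2$ cancels the denominator of the second term. In the first term, replace $u_{v,t}$ by zero once $\max_{r<t}|\eta_r(z_v)|\ge1/2$. This changes nothing where $\chi>0$. Under $\mathcal N$ the first term is then a martingale sum whose coefficients obey (18). Using $\chi\le1/2$, $\kappa\ge1/32$ and (14),

$$\mathbf E[T_1^2\mid I]\le C\sum_{t\le n}\frac{V_t}{t^2\sigma_t^2}+CV_n\le\frac{CV}{\sqrt n}\sum_{t\le n}\frac1{\sqrt t}+CV\le CV. \tag{20}$$

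### C.5 The score of the graph

Let $\dot p_s=(\partial_\gamma+\partial_u)p_s$, with the earlier edges held fixed. Given $(I,z)$, the sum $T_2=\sum_s\dot p_s(h_s)/p_s(h_s)$ is a martingale sum. Its conditional variances are

$$\mathcal I_s=\sum_{v:\ p_s(v)>0}\frac{\dot p_s(v)^2}{p_s(v)}.$$

If $t=t(s)\le v_1$, then $\dot p_s=\pi_s-A_t$ and $\mathcal I_s\le C$. These edges contribute at most $Ck\le CV$ in total.

If $t>v_1$, put $e_s(v)=\pi_s(v)+(1-\gamma)g_t(v)/F_t$. Differentiating (3) gives

$$\dot p_s(v)=e_s(v)-A_t(v)\sum_we_s(w).$$

By the Cauchy-Schwarz inequality, $(\sum_we_s(w))^2\le\sum_we_s(w)^2/p_s(w)$. Also $p_s\ge\gamma\pi_s$ and $p_s\ge(1-\gamma)A_t$. Therefore

$$\mathcal I_s\le C\sum_v\frac{e_s(v)^2}{p_s(v)}\le C\pi_s^0+Cx\sum_{v<t}I_v\,e_s(v)^2. \tag{21}$$

For notable $v$, with $y_s=(s-1)/(mk)$,

$$e_s(v)=\frac{D_{s-1}(v)-\bar D_{m(t-1)}(v)}{s-1}+\frac{\bar D_{m(t-1)}(v)}{s-1}\cdot\frac{F_t-y_s}{F_t}.$$

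We have $|\bar D_{s-1}(v)-\bar D_{m(t-1)}(v)|\le m$. So by (16), the first term has conditional mean square at most $Ck(t/v)^{2\gamma}/t^2$. By (15), the square of the second is at most $C(t/v)^{2\gamma}x^{-4}(F_t-y_s)^2$. Substituting in (21) and using (14) and (17),

$$\mathbf E[\mathcal I_s\mid I,z]\le C\Big(x^{\gamma-1}+\frac Vn+x^{\gamma-2}(F_t-y_s)^2\Big)\quad\text{on }\Omega.$$

Now average over $(I,z)$. Without conditioning on $\Omega$, $F_t$ is a sum of $t-1$ i.i.d. variables. Each has mean $1/k$, because $q$ is even, and variance at most $C/k$. Hence $\mathbf E(F_t-y_s)^2\le Cx$. Summing over the edges,

$$\mathbf E[\mathbf 1_\Omega T_2^2]\le CV+C\sum_{t\le n}(t/k)^{\gamma-1}\le C(V+kM^\gamma)\le CV. \tag{22}$$

### C.6 Conclusion

Equations (19), (20) and (22) give

$$\Big|\frac d{d\gamma}\Pr{}_\gamma(\mathcal A\cap\Omega)\Big|\le C\sqrt V.$$

Integrate over $[\gamma_0,\gamma_0+\delta_n]$ and use $\Pr(\Omega^c)\le1/20$. The total variation distance is at most $1/20+Cc_0$, which is at most $1/10$ for small $c_0$. The attribute law and the affinity are the same under both hypotheses. This proves the first statement.

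For the second, let the attributes be independent uniform names in $[n^3]$. The prior assigns to each name an independent pair $(I,z)$ distributed as above, and $\varphi_t$ returns $I(1+\eta_t(z))$ for the name of the target. With probability at least $1-1/n$, the $n$ names are distinct. Given any distinct names, the edge sequence has exactly the law analyzed above, which does not depend on those names. The two joint laws therefore have distance at most $1/10+1/n$. □
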